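# Worst-Case Recall Time of Concepts Formed by Self-Organizing Nets of Threshold Elements

Claude

*Autonomous unpublished manuscript*

**Abstract—** The time that a self-organizing net of $n$ threshold elements needs to recall a concept is investigated. In Amari's model, a net with zero thresholds learns from $k$ sets of patterns, and each set is represented by its componentwise majority. Suppose that every representative is recalled from every member of its set, even when up to $s$ arbitrary outputs are reversed at each transition. For fixed $k\ge2$ and sufficiently large $n/(s+1)$, the longest possible error-free recall time is proved to be of order $(n/(s+1))^{k-1}$.

This order is attained by sets of polynomial size, presented with suitably chosen unequal frequencies. In the resulting net every representative has a stability number proportional to $n$, and no choice of the errors changes the order of the recall time. Equal frequencies suffice if a pattern is identified with its reverse.

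**Index Terms—** Associative memory, concept formation, low-rank nets, persistent errors, recall time, self-organization.

## I. Introduction

A net that learns correlations between successive stimuli can extract a common pattern from a set of examples. Amari [1, Theorems 7 and 8] analyzed this process for one set and for two. With one set, the representative is recalled from a member in one transition. With two sets, it is recalled in two transitions under a sufficient condition. Both conclusions hold up to sign. We ask how long recall can take with $k$ sets if we assume only that it succeeds.

Learning from noisy examples has since been studied statistically [2], [3], and fast recall has been proved for random patterns [4]. A net with a symmetric nonnegative definite weight matrix always comes to rest [5]. Symmetric nets can have exponentially long transients [6], [7], but those results neither restrict the rank nor allow errors. The transition rule of a concept-forming net is also Kwak's iteration for the $L_1$ principal component of $n$ points in $k$ dimensions [8]. For that problem, data-dependent termination bounds are known [9], and the optimum can be found by listing $O(n^{k-1})$ sign vectors [10]. Our error-free case shows that the iteration can be as long, in order, as this list. We know of no earlier matching lower bound for fixed rank, with or without errors.

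The idea of letting a heavy part of a system restart a lighter part many times is familiar from long-transient constructions such as [6], [7], [11]. Replicating elements does not in general make such a construction tolerant of errors, because one wrong copy of a heavy element may outweigh all the light inputs. In the net given here, each unit of rank after the first contributes a full factor of order $n/(s+1)$, and errors can neither stall nor shortcut the process.

The argument has two halves. Section II proves the upper bound and constructs a slow autonomous net of rank $k$. Sections III and IV show that self-organization from $k$ sets produces this net, with all $k$ concepts correctly formed.

## II. State Transition under Persistent Errors

### A. Nets of Threshold Elements

A state is a vector $x\in\{1,-1\}^n$, and $\operatorname{dis}$ denotes Hamming distance. All thresholds are zero. The weight matrix $W=(w_{\nu\nu'})$ defines the state-transition operator

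$$Tx=\operatorname{sgn}(Wx),$$

where $\operatorname{sgn}u=1$ for $u>0$ and $-1$ otherwise. Multiplying a row of $W$ by a positive number does not change $T$. With each row normalized as recommended in [1], the first stability number of an equilibrium state $x=Tx$ is

$$s_1(x)=\left\lfloor\min_\nu\frac{x_\nu(Wx)_\nu}{2\max_{\nu'}|w_{\nu\nu'}|}\right\rfloor. \tag{1}$$

A sequence $z_0,z_1,\dots$ is called *$s$-disturbed* if $\operatorname{dis}(z_{t+1},Tz_t)\le s$ for every $t$. The net *recalls $x$ from $z$ under $s$ errors* if every $s$-disturbed sequence with $z_0=z$ satisfies $Tz_t=x$ for all sufficiently large $t$. In that case $x$ is an equilibrium state, and the least $\tau$ with $T^\tau z=x$ is called the *recall time*.

### B. An Upper Bound on the Recall Time

We use Haussler's packing theorem [12]. Let $V$ be a set of states whose restriction to any $d+1$ components omits at least one sign pattern. If distinct members of $V$ are at distance at least $r$, where $1\le r\le n$, then

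$$|V|\le e(d+1)(2en/r)^d. \tag{2}$$

**Theorem 1:** Let $k\ge2$, $0\le s<n$, and $\operatorname{rank}W\le k$. If the net recalls $x$ from $z$ under $s$ errors, the recall time satisfies

$$\tau\le1+3ek\left(\frac{2en}{s+1}\right)^{k-1}.$$

*Proof:* Put $v_t=T^tz$. Suppose that $\operatorname{dis}(v_t,v_{t'})\le s$ for some $1\le t<t'<\tau$. An $s$-disturbed sequence can then repeat $v_t,\dots,v_{t'-1}$ forever. Since $Tv_{t'-1}\ne x$, this contradicts recall. Thus $v_1,\dots,v_{\tau-1}$ are at mutual distances at least $s+1$.

Let $F$ be an $n\times k$ matrix whose columns span the range of $W$. Each of these states equals $\operatorname{sgn}(Fq)$ for some $q$ whose last component is $1$, $0$, or $-1$. In each of the three cases, $r=Fq$ ranges over an affine space of dimension at most $k-1$. Any $k$ of its components therefore obey a nontrivial relation $\sum a_\nu r_\nu=b$.

We may assume that $b>0$, or that $b=0$ and some $a_\nu<0$. The sign pattern in which $r_\nu>0$ exactly when $a_\nu<0$ is then impossible. Apply (2), with $d=k-1$, to each case. ∎

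### C. Construction of a Counting Net

Fix $k\ge2$ and put

$$d=k-1,\qquad \gamma=\frac1{100k},\qquad Q=200k,\qquad \rho=1000(s+1).$$

Let $L$ be the largest multiple of $2Q$ with $8k\rho L\le n$. We assume from now on that $n/(s+1)$, and hence $L$, is sufficiently large in terms of $k$. The symbols $O$ and $o$ refer to $L\to\infty$ with $k$ fixed, uniformly in $s$. In particular, $\rho L=(1-o(1))n/(8k)$.

Divide the elements into *levels* $j=1,\dots,d$, each of size $8\rho L$, and a *reference block*, which is given the index $j=k$. Write the size of the reference block as $2\rho Y$, so that $4L\le Y\le4L+O(1)$.

Each level is divided into groups $i=-L,\dots,L+1$. The two end groups, called *latches*, have $3\rho L$ elements each. The $2L$ inner groups have $\rho$ elements each. Define

$$c_i=\begin{cases}1,&i\text{ inner and }i\equiv1,\dots,Q\pmod{2Q},\\-1,&\text{other inner }i,\\2/(\gamma L),&i\text{ a latch}.\end{cases}$$

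An inner group of a level $j\ge2$ is a *gate* if $Q$ divides $i$. Put

$$\theta_{ji}=\begin{cases}-L-3,&i=-L,\\L+1,&i=L+1\text{ and }j<d,\\i-0.95,&i\text{ a gate},\\i-1.5,&\text{otherwise}.\end{cases} \tag{3}$$

Groups covered by the last line are called *plain*. They include the upper latch of level $d$. Note that

$$\theta_{j,i+1}-\theta_{ji}\ge0.45. \tag{4}$$

Let $h_{ji}=\theta_{ji}+2$ for $j<d$, and $h_{di}=\theta_{di}$. Then $|h_{ji}-i|\le3$ and $|h_{ji}|\le L+3$.

Let $D$ be the diagonal matrix with entries

$$D_j=(10\gamma L)^{j-1}\quad(j\le d),\qquad D_k=L^2D_d.$$

Thus $D_{j+1}/D_j\to\infty$ and $1\le D_j\le n^k$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors, with $\mathbf e_0=0$. To an element $\nu$ in group $i$ of level $j$, assign

$$b_\nu=\mathbf e_j+\gamma c_i\mathbf e_{j-1}-\frac{h_{ji}D_j}{YD_k}\mathbf e_k. \tag{5}$$

To a reference element, assign $b_\nu=\mathbf e_k$. Let $B$ be the $n\times k$ matrix with these rows. Its entries have absolute value at most 1. Define

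$$W^0=BDB^\top.$$

Obtain $\overline W$ from $W^0$ by dividing each row by $2\rho D_j$, where $j$ is the index of its level or block. For a state $z$, put $y=B^\top z/(2\rho)$ and $y_0=0$. Then

$$(\overline Wz)_\nu=\begin{cases}y_j+\dfrac{c_iy_{j-1}}{10L}-h_{ji}\dfrac{y_k}{Y},&\nu\text{ in group }i\text{ of level }j,\\[2mm]y_k,&\nu\text{ in the reference block}.\end{cases} \tag{6}$$

It follows that every entry of $\overline W$ has absolute value at most $0.7/\rho$.

We call a net a *counting net* if, after positive rescaling of its rows, its weight matrix has identical rows within each group and differs from $\overline W$ by at most $n^{-2}$ in each entry. Its rescaled weights are at most $1/\rho$ in absolute value. Its weighted sums, written $\varphi_{ji}$ for group $i$ of level $j$, differ from (6) by at most $1/n$. Nothing below depends on which sign is assigned to a zero sum.

### D. State Transition in a Counting Net

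Level $j$ has *position* $p_j\in\{-L-1,\dots,L+1\}$ if its groups $i\le p_j$ output $1$ and the others output $-1$. It is *free* if $|p_j|\le L$, *locked high* if $p_j=L+1$, and *locked low* if $p_j=-L-1$. A state is *regular* if the reference block outputs $1$, every level has a position, and every level above a locked level is locked.

For a regular state, let $P_j$ be $p_j$, $4L$, or $-4L$ in these three cases, and let $P_0=0$. Write $\|p\|$ for the distance from $p$ to the nearest multiple of $2Q$. The *drive* of level $d$ is $g_d=0$, and for $j<d$ it is

$$g_j=\begin{cases}\gamma\|p_{j+1}\|-2\in[-2,0],&\text{level }j+1\text{ free},\\4,&\text{level }j+1\text{ locked high},\\-8,&\text{level }j+1\text{ locked low}.\end{cases}$$

**Lemma 1:** In a counting net, let $v$ be regular and $\operatorname{dis}(z,v)\le s$. Then $Tz$ is regular. The reference block and the locked levels retain their outputs, with weighted sums exceeding $2L$ in absolute value. If a free level $j$ has position $p$ and drive $g$ in $v$, its position $p'$ in $Tz$ obeys the following rules.

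a) If $g=4$, then $p'\ge p+1$. If $g=-8$, then $p'\le p-1$.

b) If $-2\le g\le0$, then $-L\le p'\le p+1$, and $p'\le L$ when $j<d$. If moreover $p+1$ is a gate and $c_{p+1}p_{j-1}\le L/4$, then $p'\le p$.

c) If $-\gamma\le g\le0$, then $p'\ge p$. Moreover, $p'=p+1$ if group $p+1$ is plain, or is a gate with $c_{p+1}p_{j-1}=L$.

d) If $g=-2+\gamma$ and $p>-L$, then $p'\le p-1$.

*Proof:* We first compute $y$ at $v$. Level $j$ contributes $P_j$ to $y_j$. The inner coefficients $c_i$ sum to zero, and their partial sum up to $p$ is $\|p\|$. Hence a free level $j+1$ contributes $\gamma\|p_{j+1}\|$ to $y_j$, its latches cancelling each other. A locked level $j+1$ contributes $\pm6$. Therefore

$$y_j=P_j+g_j+2\quad(j<d),\qquad y_d=P_d,\qquad y_k=Y+O(1/L).$$

Replacing $v$ by $z$ changes each $y_j$ by at most $s/\rho<0.001$. By (6),

$$\varphi_{ji}=P_j+g_j-\theta_{ji}+\frac{c_iP_{j-1}}{10L}+\varepsilon_{ji},\qquad|\varepsilon_{ji}|<0.01. \tag{7}$$

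The assertions about the reference block and the locked levels follow.

Now let level $j$ be free. Then $|P_{j-1}|\le L$, so $\varphi_{ji}$ differs from $p+g-\theta_{ji}$ by less than $0.11$. By (4), $\varphi_{ji}$ is strictly decreasing in $i$. Thus the level has a position in $Tz$.

For a), use $i-3\le\theta_{ji}\le i$. This gives $\varphi_{j,p+1}>2$ when $g=4$, and $\varphi_{jp}<-4$ when $g=-8$.

For b), we have $\varphi_{j,-L}>0.89$, and $\varphi_{j,p+2}<-0.39$ if that group exists. Also $\varphi_{j,L+1}<-0.89$ when $j<d$. At the gate in question, (7) gives

$$\varphi_{j,p+1}<-0.05+0.025+0.01<0.$$

For c), we have $\varphi_{jp}>0.95-\gamma-0.11>0$. A plain group $p+1$ has weighted sum greater than $0.5-\gamma-0.11>0$. At the gate in question,

$$\varphi_{j,p+1}>-0.05-\gamma+0.1-0.01>0.$$

For d), we have $\varphi_{jp}<-0.5+\gamma+0.11<0$.

Finally, b) shows that a level $j<d$ can become locked only if level $j+1$ is already locked. Hence $Tz$ is regular. ∎

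*Example:* Let $k=3$. When level 2 waits before a gate with $c_i=1$, level 1 has drive $-\gamma$ and climbs until the gate opens. Level 2 then proceeds to the next gate, where $c_i=-1$. Level 1 now has drive $-2+\gamma$ and descends until that gate opens. Errors may alter the moment of opening, but level 1 must still travel between $-L/4$ and $L/4$ for every gate.

In the next two lemmas, $z_0,z_1,\dots$ is any $s$-disturbed sequence of a counting net. Positions at time $t$ refer to $v_t=Tz_{t-1}$. We assume that $v_1$ is regular, so that Lemma 1 governs every later transition.

**Lemma 2:** If some level is locked in $v_1$, then within $O(L)$ transitions all free levels become locked on the same side as the lowest locked level. If all levels are free in $v_1$, they all become locked high within $O(L^d)$ transitions.

*Proof:* By a), the highest free level under a locked one locks on the same side within $2L+1$ transitions. Lower levels stay free meanwhile, by b). Repeating this proves the first assertion.

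Put $\ell_1=2L$ and $\ell_j=2L(\ell_{j-1}+1)$. We claim that a free level $j$ whose drive remains in $[-\gamma,0]$ has position at least $L$ after $\ell_j$ transitions. By c), its position never decreases, and it passes a plain group in one transition. This proves the claim for $j=1$.

For $j>1$, suppose that the level waits before gate $i$. If $c_i=1$, level $j-1$ has drive $-\gamma$ throughout the wait. By induction and b), it is at $L$ after $\ell_{j-1}$ transitions. If $c_i=-1$, its drive is $-2+\gamma$. By d) and b), it reaches $-L$ within $2L\le\ell_{j-1}$ transitions. In either case c) then opens the gate. Each of at most $2L$ advances thus takes at most $\ell_{j-1}+1$ transitions, which proves the claim.

Since $g_d=0$, level $d$ reaches $L$ within $\ell_d=O(L^d)$ transitions. Its upper latch is plain, so it next locks high. The first assertion completes the proof. ∎

**Lemma 3:** If $|p_j|\le L/4$ for all $j$ in $v_1$, then all levels remain free for at least

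$$\frac L2\left(\frac L{8Q}\right)^{d-1}$$

transitions.

*Proof:* Call $[t,t']$ an *ascent* of level $j$ if all levels are free throughout it and $p_j(t')-p_j(t)\ge L/2$. We show that its length is at least $(L/2)(L/(8Q))^{j-1}$. By b), a position rises by at most one per transition, which settles $j=1$.

Let $j>1$. For each $i$ with $p_j(t)<i\le p_j(t')$, let $t_i$ be the first time in the interval from which level $j$ moves from $i-1$ to $i$. These times increase with $i$. If $i$ is a gate, b) gives $c_ip_{j-1}(t_i)>L/4$.

There are at least $\lfloor(L/2-Q)/(2Q)\rfloor\ge L/(8Q)$ multiples $i$ of $2Q$ for which both $i$ and $i+Q$ lie in this range. For each of them,

$$p_{j-1}(t_i)<-L/4,\qquad p_{j-1}(t_{i+Q})>L/4.$$

The intervals $[t_i,t_{i+Q}]$ are therefore disjoint ascents of level $j-1$, and the bound follows by induction.

No level can lock until level $d$ has reached $L$. The interval from time 1 to that moment is an ascent of level $d$. ∎

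## III. Self-Organization from Several Sets of Patterns

In a type II net of [1], the weights approach the correlation matrix of successive stimuli. Let sets $S_1,\dots,S_k$ be presented in long runs, with relative frequencies $\lambda_\alpha>0$ summing to 1. Within a run, members are drawn independently and uniformly. When the rare changes of set are neglected, the limiting matrix is

$$W=\sum_{\alpha=1}^k\lambda_\alpha X_\alpha X_\alpha^\top,\qquad X_\alpha=\frac1{|S_\alpha|}\sum_{z\in S_\alpha}z. \tag{8}$$

We take (8) as the definition of the net organized by these sets. The two-set case of [1] has $\lambda_1=\lambda_2=1/2$.

The representative of $S_\alpha$ is $x_\alpha=\operatorname{sgn}X_\alpha$. We say that the net *forms the $k$ concepts under $s$ errors* if the following conditions hold:

- No component of any $X_\alpha$ vanishes.
- $x_\alpha\ne\pm x_\beta$ for $\alpha\ne\beta$.
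- Each $x_\alpha$ is recalled from every member of $S_\alpha$ under $s$ errors.

Since (8) has rank at most $k$, Theorem 1 applies to every such net.

If each set has at most $m$ members, (8) has at most $(m+1)^k$ different rows. The recall time is then bounded in terms of $m$ and $k$ alone. For fixed $k$, growth with $n$ is thus a feature of learning from large sets, and cannot occur when the sets are single patterns.

## IV. Formation of Slowly Recalled Concepts

### A. Decomposition of the Weight Matrix

We must express $W^0$ in the form (8) in such a way that the signs of the means are equilibrium states. We borrow the secular-equation vectors used in modified eigenvalue problems [13].

The function

$$f(\mu)=\sum_{j=1}^k\frac{D_j}{D_j-\mu}$$

increases from $-\infty$ to $+\infty$ on each interval $(D_\alpha,D_{\alpha+1})$. Let $\mu_\alpha$ be its zero there, and define $u_1,\dots,u_k\in\mathbb R^k$ by

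$$u_{\alpha j}=\frac{D_j}{D_j-\mu_\alpha}\quad(\alpha\le d),\qquad u_{kj}=\frac{D_j}{D_k}.$$

For fixed $\xi>1$, we have $f(\xi D_\alpha)\to k-\alpha-1/(\xi-1)$. Hence $\mu_\alpha/D_\alpha\to1+1/(k-\alpha)$, and for $\alpha\le d$,

$$u_{\alpha j}=\begin{cases}-(1+o(1))D_j/\mu_\alpha=o(1),&j<\alpha,\\-(k-\alpha)+o(1),&j=\alpha,\\1+o(1),&j>\alpha.\end{cases} \tag{9}$$

For every $\alpha\le k$, these formulas give

$$D_j/D_k\le|u_{\alpha j}|\le k,\qquad|u_{\alpha,j-1}|\le k|u_{\alpha j}|\quad(j\ge2),\qquad u_{\alpha k}=1+o(1). \tag{10}$$

Put $X^0_\alpha=Bu_\alpha/(3k)$.

**Lemma 4:** There are frequencies $\lambda_\alpha\ge n^{-k-1}$ and a number $\kappa\ge n^{-k-1}$ such that

$$\sum_\alpha\lambda_\alpha X^0_\alpha(X^0_\alpha)^\top=\kappa W^0. \tag{11}$$

For every element $\nu$ of level or block $j$,

$$3kX^0_{\alpha\nu}=u_{\alpha j}(1+\delta_{\alpha\nu}),\qquad|\delta_{\alpha\nu}|\le1/3. \tag{12}$$

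In particular, $n^{-k-1}\le|X^0_{\alpha\nu}|\le4/9$.

*Proof:* For distinct $\alpha,\beta\le d$,

$$u_\alpha^\top D^{-1}u_\beta=\frac{f(\mu_\alpha)-f(\mu_\beta)}{\mu_\alpha-\mu_\beta}=0,\qquad u_\alpha^\top D^{-1}u_k=\frac{f(\mu_\alpha)}{D_k}=0.$$

Put $N_\alpha=(u_\alpha^\top D^{-1}u_\alpha)^{-1}$. The vectors $\sqrt{N_\alpha}\,D^{-1/2}u_\alpha$ form an orthonormal basis, so $\sum N_\alpha u_\alpha u_\alpha^\top=D$. Thus (11) holds with

$$\lambda_\alpha=\frac{N_\alpha}{\sum_\beta N_\beta},\qquad\kappa=\frac1{9k^2\sum_\beta N_\beta}.$$

Since $u_{\alpha k}\ge1$ and $|u_{\alpha j}|\le k$, we have $k^{-3}\le N_\alpha\le D_k\le n^k$. This gives the bounds on $\lambda_\alpha$ and $\kappa$.

For a reference element, (12) is immediate. For any other element, take the inner product of (5) with $u_\alpha$. By (10), the second term has absolute value at most $0.01|u_{\alpha j}|$, and the third at most $(1/4+o(1))|u_{\alpha j}|$. This proves (12). The last assertion follows from (10) and (12). ∎

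### B. Attainment of the Upper Bound

**Theorem 2:** For each $k\ge2$ there are positive constants $a_k,A_k$ with the following property. Whenever $s\ge0$ and $n\ge A_k(s+1)$, there are disjoint sets $S_1,\dots,S_k$ of $n^{2k+4}$ patterns each, and relative frequencies $\lambda_\alpha$, for which the net (8) satisfies the following.

a) It forms the $k$ concepts under $s$ errors, and $s_1(x_\alpha)\ge n/(9k)$ for every $\alpha$.

b) Every $s$-disturbed sequence from a member of $S_k$ is at distance more than $n/6$ from all the patterns $\pm x_\alpha$ at all times

$$1\le t\le a_k\left(\frac n{s+1}\right)^{k-1}.$$

c) Every $s$-disturbed sequence from a member of $S_\alpha$ satisfies $Tz_t=x_\alpha$ for all

$$t\ge A_k\left(\frac n{s+1}\right)^{k-1}.$$

*Proof:* We first choose the sets. Put $m=n^{2k+4}$. For each $\alpha$, form an $m\times n$ array of signs. In column $\nu$, place exactly $\lfloor m(1+X^0_{\alpha\nu})/2\rfloor$ entries $1$ in uniformly random positions, independently for all columns and arrays. The rows will be the members of $S_\alpha$. Their mean $X_\alpha$ is constant on each group and differs from $X^0_\alpha$ by at most $2/m$ in each component.

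Two given rows, from the same or different arrays, coincide with probability at most $(3/4)^n$. Each row $z$ has independent components, so Hoeffding's inequality [14] gives

$$\Pr\left\{\left|\bigl(B^\top(z-X_\alpha)\bigr)_j\right|>n^{2/3}\right\}\le2\exp(-n^{1/3}/2).$$

There are only polynomially many rows. We can therefore choose the arrays so that all rows are distinct and every $z\in S_\alpha$ satisfies

$$y_j=\frac{(B^\top X^0_\alpha)_j}{2\rho}+o(L),\qquad j=1,\dots,k. \tag{13}$$

Here we used $n/\rho=O(L)$.

Take the frequencies of Lemma 4. The matrix (8) differs from $\kappa W^0$ by at most $4/m$ in each entry. After its rows are divided by $2\rho D_j\kappa$, it differs from $\overline W$ by at most $4n^{k+1}/m\le n^{-2}$. Hence the organized net is a counting net.

Next we identify the representatives. By Lemma 4, rounding changes no sign of $X^0_\alpha$. By (9) and (12), for $\alpha\le d$, the pattern $x_\alpha$ is the regular state with levels $1,\dots,\alpha$ locked low and the others locked high. In $x_k$ all levels are locked high. These patterns are distinct. They agree on the reference block, so no two are reverses.

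By Lemma 1, each $x_\alpha$ is an equilibrium state whose weighted sums exceed $2L$ in absolute value. The rescaled weights are at most $1/\rho$, so (1) yields

$$s_1(x_\alpha)\ge\rho L\ge n/(9k).$$

We now examine the first transition from a member $z\in S_\alpha$. Equation (13) gives $y_k=(1+o(1))Y/(3k)$, so the reference block outputs $1$. Put $\hat y_j=Yy_j/y_k$. Up to a positive factor, the weighted sum of group $i$ of level $j$ is

$$\hat y_j-h_{ji}+\frac{c_i\hat y_{j-1}}{10L}+o(1). \tag{14}$$

By (12), level $j$ contributes $4Lu_{\alpha j}(1+\delta)$, with $|\delta|\le1/3$, to $3k(B^\top X^0_\alpha)_j/(2\rho)$. The only other contribution comes from level $j+1$, if it exists, and has absolute value at most

$$(\gamma L+6)\frac{4k}3\le0.02L.$$

Together with (9), (13), and the formula for $u_k$, this shows that all $\hat y_j$ are $O(L)$ and that

$$|\hat y_j|\le L/10\quad(j<\alpha),\qquad\hat y_j\operatorname{sgn}u_{\alpha j}\ge2L\quad(\alpha\le j\le d).$$

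For $\alpha\le j\le d$, expression (14) has the sign of $u_{\alpha j}$ for every $i$. These levels are therefore locked in $Tz$ as they are in $x_\alpha$. For $j<\alpha$, expression (14) decreases with $i$ by (4). The level thus has a position, and $|p_j|\le L/10+5\le L/4$. Consequently $Tz$ is regular.

If $\alpha\le d$, its lowest locked level is level $\alpha$, which is locked low. Lemma 2 leads every $s$-disturbed sequence to $v_t=x_\alpha$ in $O(L)$ transitions. If $\alpha=k$, all levels are free, and Lemma 2 gives $v_t=x_k$ in $O(L^d)$ transitions. Locked levels remain locked, so a) and c) follow.

For $\alpha=k$, Lemma 3 also applies. In a free level the two latches have opposite outputs, whereas each $\pm x_\beta$ is constant on that level. While all levels are free in $v_t$, the distance of $z_t$ from every $\pm x_\beta$ is therefore at least

$$3d\rho L-s\ge(3/16-o(1))n>n/6.$$

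Since $L\ge n/(9000k(s+1))$, Lemma 3 proves b). ∎

**Corollary 1:** Fix $k\ge2$, and let $n/(s+1)$ be sufficiently large. Among nets (8) that form their $k$ concepts under $s$ errors, the greatest recall time from a member is of order $(n/(s+1))^{k-1}$, with constants depending only on $k$.

*Proof:* Combine Theorems 1 and 2. ∎

### C. Equal Relative Frequencies

In [1], a pattern and its reverse are regarded as the same pattern. Under this convention the unequal frequencies can be removed.

**Corollary 2:** Theorem 2 holds with $\lambda_1=\dots=\lambda_k=1/k$, provided that recall of $-x_\alpha$ from a member of $S_\alpha$ is also accepted.

*Proof:* Let $\lambda_\alpha$ still denote the numbers of Lemma 4. Construct $S_\alpha$ from two arrays. The first has $\lfloor m(2+\sqrt{\lambda_\alpha})/4\rfloor$ rows and target mean $X^0_\alpha$. The second has the remaining rows and target mean $-X^0_\alpha$. The mean of the whole set is constant on groups and equals

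$$\tfrac12\sqrt{\lambda_\alpha}\,X^0_\alpha+O(1/m).$$

The lower bounds in Lemma 4 show that its signs are those of $X^0_\alpha$. With equal frequencies, (8) equals $\kappa W^0/(4k)+O(1/m)$ entrywise, and so defines a counting net.

The proof of Theorem 2 applies to members from the first array. For members from the second, apply it to the reversed sequence $-z_t$. This changes only the sign assigned to a zero sum, which was never used. ∎

In particular, in the two-set setting of [1, Theorem 8], successful recall can require a number of transitions proportional to $n$.

## V. Conclusions

For a fixed number $k\ge2$ of sets and large $n/(s+1)$, the worst-case recall time of a concept-forming net that tolerates $s$ errors per transition has been determined up to a constant factor. Each added set multiplies it by a factor of order $n/(s+1)$. The bounds of one and two transitions in [1] therefore have no extension independent of $n$ that assumes only successful recall, even when all representatives have stability numbers proportional to $n$.

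The sets used here are specially designed, and many components of their means are close to zero, so no claim is made about typical sets. The dependence of the constants on $k$ has not been optimized. Two questions are left undecided: whether the same order is attainable with equal frequencies when reverses are not identified, and whether it is attainable when every individual transition must have stability number at least $s\ge1$.
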